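# Unweighted Sum-Max Graph Partitioning with a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning a connected unweighted graph into $k$ non-empty clusters so that as few pairs of clusters as possible are adjacent. It is the unit-weight case of SUM-MAX GRAPH PARTITIONING, whose complexity for fixed $k$ was left open by Watrigant, Bougeret, Giroudeau and König. For every fixed $k\ge 15$, we show that this case is $\mathcal{NP}$-hard, even to approximate within a factor smaller than $42/41$. In contrast, it is polynomial for $k\le 8$. We then bound the best possible additive error. An error of $(k-1)/2$ is achievable in polynomial time for every fixed $k$, while for every $\varepsilon>0$ an error of $(1/3-\varepsilon)k$ is $\mathcal{NP}$-hard to achieve for all sufficiently large fixed $k$.

## 1 Introduction

### 1.1 Description of the Problem

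Two clusters of a partition of a graph are *adjacent* if some edge joins them. The *cost* of the partition is its number of adjacent pairs. We consider the following problem from [14].

> U-SUM-MAX GRAPH PARTITIONING
> **Input:** a connected graph $G=(V,E)$, an integer $k\le |V|$
> **Output:** a partition of $V$ into $k$ non-empty clusters
> **Goal:** minimize the cost

We write $n=|V|$, and $OPT_k(G)$ or $OPT$ for the optimal cost. In the weighted problem, each adjacent pair pays the weight of its heaviest edge, so our lower bounds apply to it as well.

Connectivity gives $OPT\ge k-1$. For a set $S$ of $k-1$ vertices, the *star partition* consists of the singletons of $S$ and the cluster $V\setminus S$. If $S$ induces $e(S)$ edges, its cost is at most

$$k-1+e(S).\tag{1}$$

### 1.2 Related Work

Watrigant, Bougeret, Giroudeau and König [14] proved that the problem is $\mathcal{NP}$-hard when $k$ is part of the input, and $W[1]$-hard in $k$. For the weighted problem, they gave an exact algorithm for $k=3$ and a greedy algorithm of ratio at most $k/2$. They also showed that prescribing one vertex in each cluster makes even the unweighted problem $\mathcal{NP}$-hard for every fixed $k\ge4$. They asked whether the problem without prescribed vertices has an $O(n^{f(k)})$ algorithm or is $\mathcal{NP}$-hard for fixed $k$.

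The same authors excluded ratio $O(n^{1-\varepsilon})$ for unbounded $k$, unless $\mathcal P=\mathcal{NP}$ [15]. We recall that their extended paper [16] also treats the unweighted case $k=4$, but could not check its text. We claim no novelty for $k\le4$ or for bound (1).

Finding a surjective homomorphism to a given reflexive pattern is already $\mathcal{NP}$-hard for the 4-cycle [12]; see [5] for a general hardness criterion for surjective problems. Such results do not answer the question, because here a reduction has to exclude all cheap patterns at once. For example, by (1), any graph with an independent set of size $k-1$ has $OPT=k-1$.

Our reduction uses tools from promise constraint satisfaction. Hardness from functions with few essential coordinates goes back to [1, 2]. The encoding by local solutions on bounded sets of variables, which avoids the PCP theorem, follows Barto and Kozik [3]. We bound the number of essential coordinates by the argument of Nisan and Szegedy [13]. The parts specific to our problem are a rank inequality and a graph in which that inequality bounds the cost of arbitrary partitions.

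Our algorithms guess representatives and then reduce lists, as is usual for list partition problems [8]. One of them ends with the tractable 0/1/all constraints of [6, 11].

### 1.3 Our Contributions

We prove the following results for U-SUM-MAX GRAPH PARTITIONING, with no prescribed vertices.

- Exact solving:
  - for every fixed $k\ge15$, the problem is $\mathcal{NP}$-hard, even to approximate within a factor smaller than $42/41$ (Theorem 1);
  - for $k\le8$, it is polynomial (Theorem 2).
- Additive approximation:
  - for every fixed $k$, cost at most $OPT+(k-1)/2$ is achievable in polynomial time (Theorem 3);
  - for every $\varepsilon>0$ and every sufficiently large fixed $k$, cost at most $OPT+(1/3-\varepsilon)k$ is $\mathcal{NP}$-hard to achieve (Theorem 4).

Thus, unless $\mathcal P=\mathcal{NP}$, there is no analogue of the $O(n^{k^2})$ algorithm for MIN-K-CUT [10], even with unit weights and an error of almost $k/3$.

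Section 2 deals with exact solving and builds the tools. Section 3 applies them to additive approximation.

## 2 Computational Complexity

We first establish a gap for linear equations whose solutions take few values, and translate it into a gap between costs of partitions. We then turn to small values of $k$.

### 2.1 An Auxiliary Gap Problem

**Notations.** A *template* is a finite set $\Gamma$, with $|\Gamma|\ge2$, together with $d\ge3$ surjections $\pi_j:\Gamma\to\Gamma_j$. Let $W_j$ be the space of real functions on $\Gamma$ of the form $f\circ\pi_j$. We require that $W_i\cap W_j$ contain only constants when $i\ne j$.

A *system* is a non-empty finite set $A$ with $d$ surjections $p_j:A\to B_j$. We call it

- *solvable* if there are surjections $h:A\to\Gamma$ and $h_j:B_j\to\Gamma_j$ with $h_j\circ p_j=\pi_j\circ h$ for all $j$;
- *$k$-rigid* if, whenever functions $f_j:B_j\to\mathbb R$ take at most $k$ values each and satisfy $\sum_j f_j\circ p_j=0$, they are all constant.

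A coordinate of a function is *essential* if changing that coordinate alone can change the value.

**Lemma 1.** *For every template and every $k$, there is an integer $J$ with the following property. Let $I$ be a finite set, and let $F_1,\dots,F_d:\Gamma^I\to\mathbb R$ have sum zero. Suppose that each $F_j$ takes at most $k$ values and that $F_j(x)$ depends only on $\pi_j\circ x$. Then each $F_j$ has at most $J$ essential coordinates.*

*Proof.* Let $\mathsf E$ replace a function on $\Gamma$ by its mean, and put $D=\mathrm{Id}-\mathsf E$. Write $\mathsf E_i$ and $D_i$ for these operators acting on coordinate $i$. Any $F:\Gamma^I\to\mathbb R$ is the sum of its Efron–Stein components [7]

$$F^S=\prod_{i\in S}D_i\prod_{i\notin S}\mathsf E_i\,F\qquad(S\subseteq I).$$

They are orthogonal for the uniform probability measure, and $F^S$ depends only on the coordinates in $S$. We say that $F$ has degree at most $r$ if $F^S=0$ for $|S|>r$. Equivalently, $F$ is a sum of functions of at most $r$ coordinates each. In particular, the degree of a product is at most the sum of the degrees.

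By symmetry it suffices to treat $F_1$. Note that $F_j\in W_j^{\otimes I}$. For $j\ge2$, take a linear operator $Q_j$ on $\mathbb R^\Gamma$ with kernel $W_j$. The restrictions of $Q_j$ and $D$ to $W_1$ have the same kernel, namely the constants. Hence $D=Q'_jQ_j$ on $W_1$ for some linear operator $Q'_j$.

Given distinct coordinates $i_2,\dots,i_d$, apply $Q'_jQ_j$ in coordinate $i_j$ for every $j\ge2$. The resulting operator annihilates $F_2,\dots,F_d$, and therefore also $F_1$. It acts on $F_1$ as $D_{i_2}\cdots D_{i_d}$. Thus $F_1$ has degree at most $d-2$.

Let $g$ be the indicator of a level set of $F_1$. It is a polynomial of degree at most $k-1$ in $F_1$, so its degree is at most $r=(d-2)(k-1)$. Consequently,

$$\sum_i\|D_ig\|^2=\sum_S|S|\,\|g^S\|^2\le r.$$

Suppose that $i$ is essential for $g$. Then $u=D_ig$ is non-zero, has degree at most $r$, and takes values in $\frac1{|\Gamma|}\mathbb Z$. Choose an inclusion-maximal $S$ with $u^S\neq0$. Then $\prod_{s\in S}D_s\,u=u^S$, so no fixing of the coordinates outside $S$ makes $u$ identically zero. Hence $u$ is non-zero with probability at least $|\Gamma|^{-r}$, and $\|D_ig\|^2\ge|\Gamma|^{-r-2}$.

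It follows that $g$ has at most $r|\Gamma|^{r+2}$ essential coordinates. As $F_1$ has at most $k$ level sets, we can take $J=kr|\Gamma|^{r+2}$. □

We reduce from the following $\mathcal{NP}$-hard problem [9].

> 3-COLOURING
> **Input:** a graph $X$
> **Question:** Does $X$ have a proper colouring with three colours?

**Proposition 1.** *Fix a template and an integer $k$. From a graph $X$, one can build in polynomial time a system that is solvable if $X$ is 3-colourable, and $k$-rigid otherwise.*

*Proof.* Take $J$ from Lemma 1. In this proof, $U$ and $U'$ range over sets of at most $J+2$ vertices of $X$. Let $\mathrm{Col}(U)$ be the set of proper 3-colourings of $X[U]$. For $U\subseteq U'$, let $\mathrm{res}:\mathrm{Col}(U')\to\mathrm{Col}(U)$ be the restriction map.

To obtain $A$, take the disjoint union of the sets $\Gamma^{\mathrm{Col}(U)}$. For all $U\subseteq U'$, identify each $x\in\Gamma^{\mathrm{Col}(U)}$ with $x\circ\mathrm{res}\in\Gamma^{\mathrm{Col}(U')}$. Write $[x]$ for the class of $x$ under the equivalence relation so generated. Define $B_j$ in the same way from $\Gamma_j$, and put $p_j([x])=[\pi_j\circ x]$. These maps are well defined and surjective. Since $J$ is constant, the construction takes polynomial time.

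*Suppose that $X$ has a proper 3-colouring $\chi$.* Put $h([x])=x(\chi|_U)$ for $x\in\Gamma^{\mathrm{Col}(U)}$, and define $h_j$ likewise. These maps respect the identifications and satisfy $h_j\circ p_j=\pi_j\circ h$. Taking $U=\emptyset$ shows that they are surjective. So the system is solvable.

*Suppose that the system is not $k$-rigid.* We show that $X$ is 3-colourable. Take functions $f_j$ witnessing non-rigidity, with, say, $f_1$ non-constant. Define $F_U(x)=f_1([\pi_1\circ x])$ on $\Gamma^{\mathrm{Col}(U)}$, and let $\mathrm{Ess}(U)\subseteq\mathrm{Col}(U)$ be its set of essential coordinates. Lemma 1 gives $|\mathrm{Ess}(U)|\le J$.

For $U\subseteq U'$ we have $F_U(x)=F_{U'}(x\circ\mathrm{res})$, and therefore

$$\mathrm{Ess}(U)\subseteq\mathrm{res}(\mathrm{Ess}(U')).\tag{2}$$

Equality holds if $\mathrm{res}$ is injective on $\mathrm{Ess}(U')$, because $x\circ\mathrm{res}$ can then take arbitrary values on $\mathrm{Ess}(U')$.

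If all the $F_U$ were constant, they would share the value of $F_\emptyset$, and $f_1$ would be constant. So $\mu=\max_U|\mathrm{Ess}(U)|$ is positive. Take $U$ attaining this maximum. The $\mu$ colourings in $\mathrm{Ess}(U)$ are distinguished by their restrictions to some $U_0\subseteq U$ with $|U_0|\le\mu-1$. The equality case of (2) gives $|\mathrm{Ess}(U_0)|=\mu$.

By (2) and the maximality of $\mu$, restriction is a bijection from $\mathrm{Ess}(U')$ onto $\mathrm{Ess}(U_0)$ for every $U'\supseteq U_0$. Fix $\chi_0\in\mathrm{Ess}(U_0)$, and let $\chi_{U'}$ be its unique extension in $\mathrm{Ess}(U')$. By (2) and uniqueness, $\chi_{U'}$ extends $\chi_U$ whenever $U_0\subseteq U\subseteq U'$.

Put $\chi(v)=\chi_{U_0\cup\{v\}}(v)$. On any edge $uv$, this agrees with the proper colouring $\chi_{U_0\cup\{u,v\}}$. Hence $\chi$ is a proper 3-colouring of $X$. □

### 2.2 Hardness of U-SUM-MAX GRAPH PARTITIONING

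**Construction.** Given a system and integers $M_0,M\ge0$, put $B_0=A$ and build a connected graph $G$ as follows:

- the sets $B_0,\dots,B_d$ are disjoint cliques;
- each $a\in A$ is adjacent to $p_j(a)$, for $j=1,\dots,d$;
- for $j=0,\dots,d$, we add an independent set $P_j$ completely joined to $B_j$, where $|P_0|=M_0$ and $|P_j|=M$ for $j\ge1$.

If the system is solvable, the *canonical partition* consists of the fibres of $h,h_1,\dots,h_d$ and the singletons of all the sets $P_j$. Each fibre of $h$ is adjacent to exactly one fibre of each $h_j$. The cost of this partition is therefore

$$\binom{|\Gamma|}2+|\Gamma|M_0+\sum_{j=1}^d\left(\binom{|\Gamma_j|}2+|\Gamma_j|M+|\Gamma|\right).\tag{3}$$

The next lemma covers arbitrary partitions, including those that mix different parts of the construction.

**Lemma 2.** *Suppose that the system is $k$-rigid, and let $\Pi$ be a partition of $G$ into at most $k$ clusters. There are integers $n_j\ge0$ and $0\le y_j\le|P_j|$ for $0\le j\le d$, a set $R\subseteq\{1,\dots,d\}$, and integers $c_j\le\min(n_0,n_j)$ for $j\in R$, such that $|\Pi|=\sum_{j=0}^d(n_j+y_j)$,*

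$$\mathrm{cost}(\Pi)\ge\binom{n_0}2+n_0y_0+\sum_{j=1}^d\left(\binom{n_j+1}2+n_jy_j\right)+\sum_{j\ge1,\ j\notin R}y_j+\sum_{j\in R}(n_0-c_j),\tag{4}$$

*and*

$$\sum_{j\in R}(n_0-c_j)\ge(|R|-1)(n_0-1).\tag{5}$$

*Proof.* We give each cluster an index. A cluster meeting some $B_j$ receives the smallest such $j$. Any other cluster receives an index $j$ such that it meets $P_j$. Let $n_j$ and $y_j$ count the clusters of index $j$ of the first and second kind. Note that $n_0\ge1$. The clusters of index $j$ form at least $\binom{n_j}2+n_jy_j$ adjacent pairs among themselves.

Let $R$ be the set of $j\ge1$ such that every cluster meeting $B_j$ has index $j$. For each $j\ge1$, we count adjacent pairs made of a cluster of index $j$ and a cluster of smaller index.

- If $j\notin R$, some cluster of smaller index meets $B_j$. It is adjacent to all $n_j+y_j$ clusters of index $j$.
- If $j\in R$, the edges $\{a,p_j(a)\}$ define a bipartite graph $Y_j$ between the $n_0$ clusters meeting $A$ and the $n_j$ clusters meeting $B_j$. Let $c_j$ be its number of components. It has at least $n_0+n_j-c_j$ edges. It has no isolated vertex, so $c_j\le\min(n_0,n_j)$.

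No pair is counted twice, which proves (4).

Now let $\mathcal V$ be the space of real functions on $A$ that are constant on each cluster. Its dimension is $n_0$. For $j\in R$, let $\mathcal V_j\subseteq\mathcal V$ consist of the functions obtained by assigning one value to each component of $Y_j$. This space has dimension $c_j$ and contains the constants. Each of its elements has the form $f_j\circ p_j$, where $f_j$ takes at most $c_j\le k$ values.

Suppose that a sum $\sum_{j\in R}g_j$, with $g_j\in\mathcal V_j$, is constant. Subtract that constant from one term and set $f_j=0$ for $j\notin R$. Rigidity then shows that all the $g_j$ are constant. So the spaces $\mathcal V_j$ are linearly independent modulo constants, and

$$\sum_{j\in R}(c_j-1)\le n_0-1.$$

This is equivalent to (5). □

We adjust the number of clusters by padding.

**Lemma 3.** *Let $G$ be connected with at least $k$ vertices, and let $G'$ be obtained by adding a pendant vertex $v$. Then $OPT_{k+1}(G')=OPT_k(G)+1$.*

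*Proof.* Adding the cluster $\{v\}$ gives the upper bound. Conversely, take a $(k+1)$-partition of $G'$. If $\{v\}$ is a cluster, delete it. Otherwise, delete $v$ and merge two adjacent clusters. In both cases we get a $k$-partition of $G$, and the cost drops by at least one. □

In the reductions below, the graph built before padding may have fewer vertices than the required number of clusters. This happens only when $X$ is not 3-colourable, and we then output the complete graph on $k$ vertices.

**Theorem 1.** *Fix $k\ge15$, and write $k=15t+r$ with $0\le r\le14$. For U-SUM-MAX GRAPH PARTITIONING, it is $\mathcal{NP}$-hard to distinguish $OPT\le28t-1+r$ from $OPT\ge29t-1+r$. In particular, approximation within any factor smaller than $42/41$ is $\mathcal{NP}$-hard.*

*Proof.* Take $d=3$, $\Gamma=\{1,2,3\}$ and $\Gamma_j=\{0,1\}$, and let $\pi_j$ be the indicator of $j$. This is a template. Apply Proposition 1, and build $G$ with $M_0=0$ and $M=2$. Let $G_t$ consist of $t$ copies of $G$, with one edge joining each copy to the next. By Lemma 3, it suffices to prove the gap for $15t$ clusters in $G_t$.

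*Suppose that $X$ is 3-colourable.* The canonical partition of $G$ has 15 clusters and, by (3), cost 27. Thus $OPT_{15t}(G_t)\le27t+t-1$.

*Suppose that $X$ is not 3-colourable.* Put $\Psi(\Pi)=\mathrm{cost}(\Pi)-4|\Pi|$. We first show that $\Psi(\Pi)\ge-32$ for every partition $\Pi$ of $G$ into at most $k$ clusters. Define

$$\beta(z,y)=\binom{z+1}2+zy-4(z+y)=\frac{z(z-7+2y)}2-4y.$$

For $y=0,1,2$, its minimum over integers $z$ is $-6,-7,-9$ respectively, and the value $-9$ requires $z\le2$. Hence $\beta(n_j,y_j)\ge-9$ and $\beta(n_j,y_j)+y_j\ge-7$. By (4),

$$\Psi(\Pi)\ge\frac{n_0(n_0-9)}2-21-2|R|+\sum_{j\in R}(n_0-c_j).$$

The first term is at least $-10$, with equality only for $n_0\in\{4,5\}$. There are four cases.

- If $R=\emptyset$, then $\Psi(\Pi)\ge-31$.
- If $R=\{j\}$, then $\Psi(\Pi)\ge-33$. Equality would require $c_j=n_0\ge4$ and $n_j\le2$, which contradicts $c_j\le n_j$.
- If $|R|=2$, then (5) gives $\Psi(\Pi)\ge n_0(n_0-7)/2-26\ge-32$.
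- If $|R|=3$, then (5) gives $\Psi(\Pi)\ge n_0(n_0-5)/2-29\ge-32$.

We now prove by induction on $s$ that $\Psi(\Pi)\ge-31s-1$ for every partition $\Pi$ of $G_s$ into at most $k$ clusters. The case $s=1$ was just settled. For $s>1$, let $\Pi'$ be the partition induced on the first $s-1$ copies. Call a cluster *new* if it is contained in the last copy.

- If the new clusters cover the last copy, they form a partition $\Pi''$ of it. The linking edge adds one adjacent pair, so $\Psi(\Pi)=\Psi(\Pi')+\Psi(\Pi'')+1$.
- Otherwise, let $\Pi''$ consist of the new clusters and one cluster holding the rest of the last copy. Its adjacent pairs give distinct adjacent pairs of $\Pi$, each involving a new cluster. Since $|\Pi|=|\Pi'|+|\Pi''|-1$, we get $\Psi(\Pi)\ge\Psi(\Pi')+\Psi(\Pi'')+4$.

This completes the induction. Every $15t$-partition of $G_t$ therefore costs at least $60t-31t-1=29t-1$.

Finally, the ratio between the two thresholds of the statement is at least $1+t/(28t+13)\ge42/41$. □

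### 2.3 Analysis of the Problem for at Most Eight Clusters

**Enumerating lists.** We view a $k$-partition as a surjection $\varphi$ from $V$ to the set $[k]=\{1,\dots,k\}$ of *labels*. Its *pattern* $H$ is the graph on $[k]$ whose edges are the adjacent pairs. Let $N[i]$ be the closed neighbourhood of $i$ in $H$. Given lists $L(x)\subseteq[k]$ for $x\in V$, call a set $\Lambda$ *present* if $|\Lambda|\ge2$ and some list contains $\Lambda$.

**Lemma 4.** *For fixed $k$, one can compute in polynomial time a family of pairs $(H,L)$ such that, for every $k$-partition $\varphi$, some member consists of the pattern of $\varphi$ and lists with the following properties.*

- **(L1)** *We have $\varphi(x)\in L(x)$ for all $x$, and each singleton $\{i\}$ occurs as a list.*
- **(L2)** *If $xy\in E$ and $i\in L(x)$, then $N[i]$ meets $L(y)$.*
- **(L3)** *Let $\Lambda$ be present, let $i\in\Lambda$, and let $S$ be a set of at most $k$ vertices. Then there is $x\notin S$ with $\varphi(x)=i$ and $\Lambda\subseteq L(x)$, such that every neighbour $s\in S$ of $x$ satisfies $\Lambda\subseteq N[\varphi(s)]$.*

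*Proof.* Assume first that $\varphi$ is known. To *pin* a vertex $s$ is to set $L(s)=\{\varphi(s)\}$. To *propagate* is to delete labels violating (L2) until none is left. Neither operation deletes $\varphi(x)$ from $L(x)$. Start with full lists, pin one vertex per cluster, and propagate.

If (L3) fails for $(\Lambda,i,S)$, pin all of $S$ and propagate. A vertex $x$ whose list still contains $\Lambda$ lies outside $S$, and each of its neighbours $s\in S$ satisfies $\Lambda\subseteq N[\varphi(s)]$. The failure of (L3) thus implies $\varphi(x)\ne i$. Delete $i$ from the lists of all such vertices, and propagate again.

After this round, $\Lambda$ is no longer present. Lists only shrink, so (L3) holds after at most $2^k$ rounds.

The whole process is determined by $H$, the pairs $(\Lambda,i)$ used, and $O(k2^k)$ pinned vertices with their labels. We enumerate all these choices. □

Property (L3) lets us choose *representatives* with few edges between them. Order the labels, and attach to some labels $i$ a present set $\Lambda_i\ni i$. Choose vertices $x_i$ with $\varphi(x_i)=i$ in this order, applying (L3) to the earlier vertices whenever $\Lambda_i$ is defined. For such $i$ we have $\Lambda_i\subseteq L(x_i)$, and

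$$x_ix_j\notin E\quad\text{if } j\text{ precedes }i\text{ and }\Lambda_i\not\subseteq N[j].\tag{6}$$

**Lemma 5.** *If no star partition is optimal and $(H,L)$ satisfies (L1)–(L3), then every present set is a clique of $H$.*

*Proof.* Suppose that a present set $\Lambda$ contains a label $i$ with $\Lambda\not\subseteq N[i]$. Applying (L3) repeatedly with this label gives $k-1$ pairwise non-adjacent vertices. By (1), their star partition is optimal. □

**Theorem 2.** *For $k\le8$, U-SUM-MAX GRAPH PARTITIONING can be solved in polynomial time.*

*Proof.* We try all star partitions, run the procedure below on each pair of Lemma 4, and return the best valid $k$-partition found. For the analysis, assume that no star partition is optimal. Let $\varphi$ be optimal, and consider its pair $(H,L)$.

In each list $L(x)$, keep one label for each inclusion-maximal set among the $N[i]$ with $i\in L(x)$. Call the result $L'(x)$. Choose $\psi(x)\in L'(x)$ with $N[\varphi(x)]\subseteq N[\psi(x)]$. Then

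$$\psi(x)\in L'(x)\ \text{ for all }x,\qquad\psi(y)\in N[\psi(x)]\ \text{ for all }xy\in E.\tag{7}$$

Conversely, any solution of (7) is surjective by (L1) and costs at most $|E(H)|=OPT$. It remains to solve (7).

We claim that each set $N[u]$ contains no label, one label, or all labels of each $L'(x)$. Otherwise, some $L'(x)$ contains a triple $\Lambda=\{a,b,c\}$ with $b,c\in N[u]$ and $a\notin N[u]$. The neighbourhoods of $a,b,c$ are pairwise incomparable, so there are labels

$$v\in N[b]\setminus N[c],\qquad v'\in N[c]\setminus N[b],\qquad w\in N[a]\setminus N[b].$$

By Lemma 5, $\Lambda$ is a clique, so $u,v,v',w\notin\Lambda$. Thus $ub,uc,vb,v'c,wa$ are five distinct edges of $H$.

Choose representatives with $a,b,c$ last and $\Lambda_a=\Lambda_b=\Lambda_c=\Lambda$. By (6), none of these five edges appears between the representatives. Discarding $x_a$ also removes $ab$ and $ac$. The remaining $k-1$ representatives induce at most $OPT-7$ edges. By (1), their star partition costs at most $OPT+k-8\le OPT$. This contradiction proves the claim.

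So (7) consists of 0/1/all constraints [6, 11], which are solved as follows. Try a label for an unlabelled vertex, and assign all the labels it successively forces. If no conflict arises, every label in the list of a remaining vertex is compatible with all its labelled neighbours. The trial can then be kept without affecting the solvability of the rest. If every trial for the vertex fails, there is no solution. This takes polynomial time. □

## 3 Additive Approximation

This section gives an algorithm with additive error $(k-1)/2$. It then shows that the coefficient $1/2$ cannot be lowered below $1/3$ unless $\mathcal P=\mathcal{NP}$.

### 3.1 Presentation of the Algorithm

Given lists $L$, consider the graph on $[k]$ whose edges are the present pairs. We call its components *groups*. Every list lies inside a group, and for a group $T$ we put $V_T=\{x:L(x)\subseteq T\}$. Under (L1) we have $V_T=\varphi^{-1}(T)$, so the group of each vertex is known even when its label is not.

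**Algorithm 1** (for fixed $k$)

```
record all star partitions
for each pair (H, L) given by Lemma 4 do
    let g be the number of groups
    for each set Z of k − g vertices do
        take the singletons of Z and the g sets V_T \ Z
        record them if they form a k-partition of V
    end for
end for
return a recorded partition of minimum cost
```

### 3.2 Analysis of the Algorithm

We compare two recorded partitions. The number of pattern edges that one of them saves bounds the excess cost of the other.

**Theorem 3.** *For every fixed $k$, Algorithm 1 runs in polynomial time and returns a solution of U-SUM-MAX GRAPH PARTITIONING of cost at most $OPT+(k-1)/2\le\frac32OPT$.*

*Proof.* The running time follows from Lemma 4. We may assume that no star partition is optimal. Let $\varphi$ be optimal, and consider its pair $(H,L)$.

In each group $T$, choose a root $r_T$ and a spanning tree made of present pairs. Write $\bar b$ for the parent of a non-root $b$. Call an ordered pair $(b,c)$ *critical* if $b$ is a non-root and $c\in N[b]\setminus N[\bar b]$. Lemma 5 gives $b\in N[\bar b]$, so $c\ne b$ and $bc$ is an edge of $H$. Let $s_0$ count the critical pairs in which $c$ is a root, and let $s_1$ count the others.

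Order the labels with the roots first. Let $\kappa$ be the number of those $s_1$ pairs in which $c$ precedes $b$. After reversing the order of the non-roots if necessary, $\kappa\ge s_1/2$.

Choose representatives with $\Lambda_b=\{b,\bar b\}$ for every non-root $b$. By (6), at least $s_0+\kappa$ edges of $H$ are missing between the representatives, at least $\kappa$ of them between non-roots. By (1), the star partition of any $k-1$ representatives costs at most

$$OPT+k-1-(s_0+\kappa).\tag{8}$$

For the second partition, let $Z$ be the set of representatives of non-roots. Call $V_T\setminus Z$ the *hub* of $T$. It contains $x_{r_T}$, so this partition is recorded. Let $m_0$ be the number of edges of $H$ incident to a root. At most $OPT-m_0-\kappa$ pairs of vertices of $Z$ are adjacent.

We now count the adjacent pairs involving a hub. Put $N[T]=\bigcup_{b\in T}N[b]$, and order the groups arbitrarily. We encode each such pair by some $(T,c)$ with $c\in N[T]\setminus\{r_T\}$.

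- If $x_c\in Z$ is adjacent to the hub of $T$, use $(T,c)$. Since $\{c,\bar c\}\subseteq L(x_c)$, property (L2) shows that both $c$ and $\bar c$ lie in $N[T]$.
- If the hubs of $T<T'$ are adjacent, use $(T,c)$, where $c$ has minimum depth in $T'\cap N[T]$. Here $c$ is a root or $\bar c\notin N[T]$.

These codes are pairwise distinct. The codes with $c\in N[r_T]$ give distinct edges $r_Tc$ of $H$, so there are at most $m_0$ of them.

For any other code, start from a label of $T$ whose closed neighbourhood contains $c$, and walk up to $r_T$. Along the way we meet a critical pair $(b,c)$ with $b\in T$, and this pair determines the code. So there are at most $s_0+s_1$ such codes.

The second partition therefore costs at most

$$OPT-\kappa+s_0+s_1\le OPT+s_0+\kappa.\tag{9}$$

The average of (8) and (9) is $OPT+(k-1)/2$. The ratio follows from $OPT\ge k-1$. □

### 3.3 A Lower Bound for All Algorithms

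We return to the construction of Section 2.2, with a template whose maps are two-to-one. In the canonical partition, each of the $d$ graphs $Y_j$ has many components. Rigidity prevents them from all having many components at once, and every lost component costs an edge.

**Theorem 4.** *For every $\varepsilon>0$ there is $k_\varepsilon$ such that, for every fixed $k\ge k_\varepsilon$, it is $\mathcal{NP}$-hard to approximate U-SUM-MAX GRAPH PARTITIONING within additive error $(1/3-\varepsilon)k$.*

*Proof.* Fix $d\ge3$ with $\frac{d-2}{3(d+1)}>\frac13-\varepsilon$. Let $q$ be the largest integer such that $q\equiv1\pmod{d!}$ and $k':=3q(d+1)\le k$. For large $k$ we have $q\ge4d+1$, and $k-k'$ is bounded in terms of $d$.

Take

$$\Gamma=\mathbb Z_q\times\{0,1\},\qquad\Gamma_j=\mathbb Z_q,\qquad\pi_j(u,e)=u+je\quad(1\le j\le d).$$

If $f\in W_i\cap W_j$ with $i\neq j$, then $f(u+i,0)=f(u,1)=f(u+j,0)$ for all $u$. Since $j-i$ is invertible modulo $q$, the function $f$ is constant. So this is a template. Apply Proposition 1, and build $G$ with $M_0=q$ and $M=2q$.

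Let $C$ be the value of (3) for these parameters. Define

$$\alpha(z,y)=\binom z2+zy-3q(z+y),\qquad\beta(z,y)=\alpha(z,y)+z,$$

and put $\alpha^*=\alpha(2q,q)$ and $\beta^*=\beta(q,2q)$. Then $C-3qk'=\alpha^*+d\beta^*+dq$.

*Suppose that $X$ is 3-colourable.* The canonical partition has $k'$ clusters, so $OPT_{k'}(G)\le C$.

*Suppose that $X$ is not 3-colourable.* Expanding the definitions gives

$$\begin{aligned}
\beta(z,2q)-\beta^*&=\tfrac12(z-q)(z-q+1),\\
\beta(z,0)-\beta^*&=\tfrac12(z-3q)(z-3q+1)+2q^2+q,\\
\alpha(z,q)-\alpha^*&=\tfrac12(z-2q)(z-2q-1),\\
\alpha(z,0)-\alpha^*&=\tfrac12(z-3q)(z-3q-1)+\tfrac12q(q-1).
\end{aligned}$$

A product of two consecutive integers is non-negative, and $\beta$ is affine in $y$. Hence $\beta(z,y)-\beta^*\ge2q-y$ for all integers $z$ and all $0\le y\le2q$.

Apply Lemma 2 to any $k'$-partition $\Pi$, and put $\rho=|R|$. Subtracting $3qk'$ from both sides of (4) and using the last inequality, we obtain

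$$\mathrm{cost}(\Pi)-C\ge\alpha(n_0,y_0)-\alpha^*+2q(d-\rho)+\sum_{j\in R}(n_0-c_j)-dq.$$

The right-hand side is affine in $y_0\in[0,q]$, so it suffices to bound it at the two endpoints.

- For $y_0=0$, it is at least $q(q-1)/2-dq\ge dq$.
- For $y_0=q$, put $w=n_0-2q-1$. By (5), it is at least

$$\frac{w(w+1)}2+2q(d-\rho)+(\rho-1)(2q+w)-dq=(d-2)q+\frac{(w+\rho)(w+\rho-1)}2-\binom\rho2.$$

Both bounds are at least $\Delta:=(d-2)q-\binom d2$, so $OPT_{k'}(G)\ge C+\Delta$.

By Lemma 3, adding $k-k'$ pendant vertices preserves the gap $\Delta$ for $k$ clusters. As $k$ grows, $\Delta/k$ tends to $\frac{d-2}{3(d+1)}$. Thus $\Delta>(1/3-\varepsilon)k$ for all sufficiently large $k$. □

## 4 Conclusion

The $O(n^{f(k)})$ algorithm asked for in [14] does not exist unless $\mathcal P=\mathcal{NP}$, and neither weights nor prescribed vertices are needed to exclude it. Prescribed vertices do change the threshold: with them the unweighted problem is hard from $k=4$, whereas without them it stays polynomial up to at least $k=8$.

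Two questions remain for unit weights. The first is the complexity for $9\le k\le14$. The second is the best asymptotic coefficient of $k$ in the additive error, which lies between $1/3$ and $1/2$ if $\mathcal P\neq\mathcal{NP}$.
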